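# Computational limits of density-sensitive semisupervised inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizyan, Singh and Wasserman showed that a regression function which is Lipschitz in their exponential metric can be estimated at a rate free of the ambient dimension $d$. We ask whether a fast method can do the same. We construct distributions with three or four clusters to which their bound applies, but on which, under complexity assumptions, no small circuit predicts well, however it is trained.

For kernels with a jump at the edge of the support, every predictor of size polynomial in $d$ has risk bounded away from zero, unless $\mathsf{NP}\cap\mathsf{coNP}$ has polynomial-size circuits. For all the usual compactly supported kernels, assuming that linear space requires nearly exponential circuits, no polynomial-size predictor attains a polynomial rate in the sample size $n$, already in dimension $(\log n)^{1+\gamma}$ for any $\gamma>0$. Both bounds hold along infinite sequences of dimensions.

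Conversely, we give a polynomial-time estimator that attains their bound, up to constants, when $d=O(\log n/\log\log n)$. It requires either the smooth bump kernel or a vanishing amount of slack in the bandwidth.

## 1. Introduction

Consider a labeled sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ with $X_i\in[0,1]^d$ and $|Y_i|\le M$, together with $m=N-n$ further covariates that have no labels. The unlabeled points can help in estimating $f(x)=\mathbb E(Y\mid X=x)$ when $f$ is tied to the marginal $P_X$.

Azizyan, Singh and Wasserman (2013), henceforth ASW, express this tie through a metric $D$. Moving through $x$ costs $\exp[-\alpha p_\sigma(x)]$ per unit length, where $p_\sigma$ is $P_X$ smoothed by a compactly supported kernel $K$ of bandwidth $\sigma$. Write $\beta=\alpha/\sigma^d$. If $f$ is $L$-Lipschitz for $D$, their Theorem 4.1 gives a kernel estimator with

$$R_P(\hat f)\le 64L^2\varepsilon^2+\frac{7M^2\,\mathcal N(\varepsilon)}{n},\tag{1}$$

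provided that $m\ge n$ and $m$ exceeds a multiple of $\beta^2d\log m$ (see Section 3.3). Here $\mathcal N(\varepsilon)$ is the covering number of the support in the metric $D$. Thus a few tight clusters can be learned from a few labels, in any dimension.

The estimator minimizes over all curves in $\mathbb R^d$, and ASW suggest in their discussion that faster ways to estimate the metric should exist. There is an obstacle. In high dimensions, overlapping kernels create corridors of high density that pass far from every sample point. We show that these corridors can form a maze which simulates a computation. Deciding which cluster contains $x$ then amounts to running the computation.

Our contributions are these:

1. We encode computations in distributions that have at most four clusters. The encodings are unconditional.
2. We deduce conditional lower bounds for all predictors of small size, whatever data and training time were used to produce them.
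3. We give an algorithm whose dependence on $d$ nearly matches one of the lower bounds.

Informally, the results are as follows. Hypotheses (H1) and (H2) are stated in Section 2.

1. (Theorem 4.1 and Corollary 4.2.) If $f$ remains Lipschitz when the kernel is widened by $\delta\sigma$, then (1) is attained, up to constants, in $O(dN^2(100/\delta)^{2d})$ operations. For the bump kernel and $d=O(\log N/\log\log N)$, polynomially many operations suffice and no widening is needed.

2. (Theorem 5.1.) Suppose that $K$ jumps at the edge of its support, as the uniform and truncated Gaussian kernels do, and assume (H1). For infinitely many $d$ there are four-cluster distributions on which (1) gives risk $O(1/n+d^{-c})$ with $m=O(n+d\log^3d)$. On the same distributions, predictors of any given polynomial size have risk bounded away from zero.

3. (Theorem 5.2 and Corollary 5.3.) Let $K$ be any of the usual compactly supported kernels, and assume (H2). For every $\gamma>0$ and infinitely many $n$ there are three-cluster distributions in dimension $d\le(\log n)^{1+\gamma}$ on which
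$$R_P(\hat f)=O(1/n),\qquad\text{while}\qquad R_P(g)\ge n^{-o(1)}\ \text{ for every predictor } g\text{ of size } n^{O(1)}.$$

*Remark.* The lower bounds need $d$ to grow, so they do not conflict with the fixed-dimension asymptotics of ASW. Our examples satisfy the hypotheses of their finite-sample Theorem 4.1. We do not impose the bandwidth restriction (C3) used in their comparison with supervised estimators.

*Related work.* The statistical value of unlabeled data is studied by Rigollet (2007), Singh, Nowak and Zhu (2008), Moscovich, Jaffe and Nadler (2017) and Göpfert et al. (2019). Sajama and Orlitsky (2005) and Bijral, Ratliff and Srebro (2011) approximate density-based metrics by paths through the sample points. Computational barriers in other semisupervised models appear in Azar and Nadler (2024) and Dughmi and Pour (2026).

The closest hardness results concern finding a dense ball or a mode: Ben-David, Eiron and Simon (2002), Luo, Musco and Widdershoven (2023) and Gao et al. (2025). Such results show that one particular object is hard to compute. They leave room for an estimator that avoids that object, and Gao et al. show that this can happen. We know of no earlier computational lower bound on the risk in the ASW model.

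Several of our tools are borrowed. Lemma 3 is a variant of the reconfiguration constructions of Karthik and Manurangsi (2023) and Hirahara and Ohsaka (2024), who combine codes with proofs of proximity to make connectivity robust. Viewing a computation as an undirected graph goes back to Lewis and Papadimitriou (1982). Lemma 4 is the minimax form of boosting [Schapire (1990)].

*Outline.* Section 2 fixes the computational model and Section 3 the function spaces. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 some open questions.

## 2. Definitions

The risk of a function $g$ is $R_P(g)=\int(g-f)^2\,dP_X$. For an estimator we also take the expectation over the data.

A *predictor of size $S$* is a Boolean circuit with at most $S$ gates of fan-in two, inputs and outputs included. It reads binary digits of the coordinates of $x$ and writes the binary digits of a number $g(x)$. Suppose that a trained estimator stores $S$ bits and makes a prediction in $S$ bit operations. Then, for each value of the data and of its random bits, it is a predictor of size polynomial in $S$. A lower bound for all predictors therefore applies to all such estimators, even if $P$ is known.

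We use two hypotheses.

**(H1)** Some language in $\mathsf{NP}\cap\mathsf{coNP}$ does not have polynomial-size circuits.

**(H2)** For every $\eta>0$, some language decidable in linear space has, for infinitely many input lengths $s$, no circuit of size $2^{s^{1-\eta}}$.

(H1) holds if factoring is hard for polynomial-size circuits. Since satisfiability is decidable in linear space, (H2) follows from the circuit version of the Satisfiability Hypothesis [see MIT Hardness Group et al. (2026)]. We do not assume the Exponential Time Hypothesis, refutations of which were announced in 2026. The announced algorithms do not save a fixed power in the exponent [Kundu et al. (2026)].

*Other notation.* The constants $L,M>0$ and the kernel $K$ are fixed. Generic constants $c,C$ may depend on them, but never on $d$. We apply $\operatorname{sign}$ coordinatewise, with $\operatorname{sign}(0)=1$.

## 3. Density-sensitive function spaces

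### 3.1. The exponential metric

Let $K:[0,\infty)\to[0,1]$ be nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$, with $K(0)=K(0+)=1$. Its normalizing constant is absorbed into $\alpha$. Let $0<\sigma\le\sqrt d$. For $\delta\ge0$ put

$$F_\delta(x)=\beta\int K\Big(\big(\|x-u\|/\sigma-\delta\big)_+\Big)\,dP_X(u),\qquad D_\delta(x,x')=\inf_\gamma\int_\gamma e^{-F_\delta},$$

where the infimum is over rectifiable curves from $x$ to $x'$. Then $F_0=\alpha p_\sigma$, and $D=D_0$ is the metric of ASW. By the triangle inequality,

$$F_a(x)\le F_{a+b}(x')\qquad\text{whenever }\|x-x'\|\le b\sigma.\tag{2}$$

We write $\hat F_\delta$ and $\hat D_\delta$ for the same quantities computed from the empirical distribution of the unlabeled points. Inequality (2) holds for them too.

We often specify a marginal by giving *weights* to atoms. This means that $\beta$ is the total weight and $P_X$ is the normalized weight.

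### 3.2. The regression function

Let $\mathcal P_\delta=\mathcal P_\delta(\beta,\sigma,L)$ be the set of distributions on $[0,1]^d\times[-M,M]$ such that

$$|f(x)-f(x')|\le L\,D_\delta(x,x')\qquad\text{for all }x,x'\in[0,1]^d.$$

The class $\mathcal P_0$ is that of ASW, and $\mathcal P_\delta$ shrinks as $\delta$ grows. The covering number $\mathcal N(\varepsilon)$ always refers to $D$-balls of radius $\varepsilon$ covering the support of $P_X$.

### 3.3. Properties of the function spaces

The upper bounds assume that

$$m\ge\max\{n,\ 400\,\beta^2d\log(m+1)\}.\tag{3}$$

**Lemma 1.** *Under (3), with probability at least $1-1/m$ we have $|\hat F_\delta(x)-F_\delta(x)|\le\log2$ for all $x$ and $\delta$.*

*Proof.* The integrand defining $F_\delta(x)$ is a mixture of indicators of balls. So the deviation is at most $\beta\sup_B|P_m(B)-P_X(B)|$, where $P_m$ is the empirical distribution and $B$ ranges over balls. The Vapnik–Chervonenkis inequality [Devroye, Györfi and Lugosi (1996)] gives

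$$\mathbb P\Big(\sup_B|P_m(B)-P_X(B)|>t\Big)\le8(m+1)^{d+1}e^{-mt^2/32}.\tag{4}$$

Take $t=(\log2)/\beta$. ∎

Bound (1) is Theorem 4.1 of ASW with $h=4\varepsilon$ and the event of Lemma 1.

The next lemma produces regression functions from separated regions of high density.

**Lemma 2.** *Let $P_X$ be supported on $[0,1]^d\cap E$, where $E$ is an affine subspace. Suppose that*
$$\{x\in E:F_\delta(x)>T\}\subset U_+\cup U_-\cup U_0,$$
*where these three subsets of $E$ are at mutual distance at least $q=2Me^T/L$. Then there is an $f$, equal to $\pm M$ on $U_\pm$, such that the law of $(X,f(X))$ belongs to $\mathcal P_\delta$.*

*Proof.* On $E$ let
$$f(x)=M\big(1-\operatorname{dist}(x,U_+)/q\big)_+-M\big(1-\operatorname{dist}(x,U_-)/q\big)_+,$$
and extend $f$ by orthogonal projection onto $E$. Then $|f|\le M$, and the Euclidean Lipschitz constant of $f$ is at most $Le^{-T}$. Projection onto $E$ does not decrease $F_\delta$, so $f\in\{0,\pm M\}$ wherever $F_\delta>T$.

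Along a unit-speed curve, the derivative of $f$ vanishes almost everywhere on each level set. At almost all other times it is at most $Le^{-T}\le Le^{-F_\delta}$ in absolute value. Integrate along the curve. ∎

## 4. A lattice kernel estimator

Fix $\delta\in(0,1]$ and let $\rho=\delta\sigma/4$. Every point of $\mathbb R^d$ is within $\rho/4$ of the lattice $\frac{\rho}{2\sqrt d}\mathbb Z^d$. Let $Z$ be the set of lattice points within $2\sigma$ of an unlabeled point. Define

$$\omega(u,v)=\begin{cases}\|u-v\|\exp[-\hat F_{\delta/4}(u)],&\|u-v\|\le\rho,\\ \|u-v\|,&\text{otherwise.}\end{cases}$$

Let $\tilde D(x,x')$ be the least value of $\sum_i\omega(u_{i-1},u_i)$ over chains from $x$ to $x'$ whose interior points lie in $Z$. Let $\tilde f(x)$ be the average of the $Y_i$ with $\tilde D(x,X_i)\le12\varepsilon$, or zero if there are none.

**Theorem 4.1.** *Assume (3). For every $P\in\mathcal P_\delta$ and $\varepsilon>0$,*
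$$R_P(\tilde f)\le576L^2\varepsilon^2+\frac{7M^2\mathcal N(\varepsilon)}n.$$
*Computing $\tilde f(x)$ takes $O(dN^2(100/\delta)^{2d})$ operations, counting an evaluation of $K$ or of an elementary function as one operation.*

*Proof.* We first show that

$$\hat D_\delta\le\tilde D\le3\hat D_0.\tag{5}$$

By (2), $\omega(u,v)$ is at least the integral of $e^{-\hat F_\delta}$ over the segment $[u,v]$. This gives the first inequality.

For the second, take a curve from $x$ to $x'$. If its length is at most $\rho$, then (2) shows that $\omega(x,x')$ is at most the integral of $e^{-\hat F_0}$ over the curve. Otherwise cut the curve into arcs with lengths in $[\rho/4,\rho/2]$, and move each interior cut point to a nearest lattice point. Each resulting step has length at most $\rho$, and at most three times the length of its arc. The arc lies within $\rho$ of the start of the step. By (2), the step has weight at most three times the integral of $e^{-\hat F_0}$ over the arc.

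If an interior point is not in $Z$, then $\hat F_{\delta/4}$ vanishes within $\rho$ of it. Both steps at that point then have weight equal to their length, so deleting the point does not increase the total. This proves (5).

The risk calculation now follows ASW. On the event of Lemma 1 we have $D_\delta/2\le\tilde D\le6D$. So the set $\{x':\tilde D(x,x')\le12\varepsilon\}$ contains the $D$-ball $B_D(x,2\varepsilon)$, and $|f(x')-f(x)|\le24L\varepsilon$ on it. If $J$ is binomial with parameters $n$ and $p$, then
$$\mathbb E[J^{-1};J>0]+\mathbb P(J=0)\le 3/(np).$$
Given the unlabeled data, the mean squared error at $x$ is therefore at most
$$576L^2\varepsilon^2+\frac{3M^2}{nP_X(B_D(x,2\varepsilon))}.$$
The integral of $1/P_X(B_D(x,2\varepsilon))$ over a $D$-ball of radius $\varepsilon$ is at most one. The complement of the event contributes at most $4M^2/m\le4M^2/n$. This proves the risk bound.

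The unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing lattice cells with balls of radius $3\sigma$ gives $|Z|\le m(100/\delta)^d$. Dijkstra's algorithm gives the stated cost. ∎

For the bump kernel $K(r)=\exp[1-1/(1-r^2)]$, $r<1$, the estimator works on the whole class of ASW.

**Corollary 4.2.** *Let $K$ be the bump kernel, assume (3), and let $d=O(\log N/\log\log N)$. Take $\delta=(1+\log m)^{-4}$. Then $\tilde f$ takes $N^{O(1)}$ operations, and for large $N$, all $P\in\mathcal P_0$ and all $\varepsilon\ge1/n$,*
$$R_P(\tilde f)\le C\big(L^2\varepsilon^2+M^2\mathcal N(\varepsilon)/n\big).$$

*Proof.* The cost follows from Theorem 4.1. Put $b=1+\log m$ and $r'=(r-\delta)_+$. If $K(r')>1/m$, then $1-r'^2>1/b$ and $r^2-r'^2\le3\delta\le 1/(2b)$. Hence $\log[K(r')/K(r)]\le6/b^2$. Since $\beta\le m$, we obtain $F_\delta\le e^{6/b^2}F_0+1$. Treating the cases $F_0\le b^2$ and $F_0>b^2$ separately gives
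$$e^{-F_0}\le e^8e^{-F_\delta}+e^{-b^2}.$$
Integrate this along an optimal chain without repeated points, whose Euclidean length is $N^{O(1)}$. On the event of Lemma 1 we get $D\le2e^8\tilde D+1/n$. The bias is thus $O(L\varepsilon)$, and the rest of the previous proof is unchanged. ∎

*Remark.* Exact arithmetic is not needed. Each $\omega(u,v)$ may be replaced by any number between the integral of $e^{-\hat F_\delta}$ over $[u,v]$ and $\omega(u,v)+\varepsilon/(|Z|+1)$. With the cutoff $13\varepsilon$, only the constants change. By (2), that integral is at most $\|u-v\|\exp[-\hat F_{\delta/2}(u)]$ whenever $\|u-v\|\le2\rho$. So rounded distances and a table of $K$ at multiples of $\delta/8$ suffice. For $\varepsilon\ge 1/n$ the estimator becomes a predictor of size polynomial in $N$, $(100/\delta)^d$ and $\log(2+1/\sigma)$.

## 5. Lower bounds

We first turn a graph into a maze on the discrete cube. We then realize the maze as a region of high density, in two different ways.

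### 5.1. The maze

A *formula* is a list of clauses, each a disjunction of at most three literals on distinct variables. Variables take values $\pm1$, with $+1$ meaning true. Distances between strings are Hamming distances. We use three known results.

- *Codes* [Spielman (1996)]. There are systematic binary codes of constant rate and constant relative distance that are encoded by linear-size circuits.

- *Proofs of proximity* [Ben-Sasson et al. (2006); see also Dinur (2007)]. For each $\tau>0$ there is $c_1>0$ with the following property. For every circuit of size $S$ there is a formula $\Phi_0(x,\pi)$ with $t\le S^{1+o(1)}$ clauses. If the circuit accepts $x$, then $\Phi_0(x,\pi)$ is satisfied by some $\pi$ computable in polynomial time. If $x$ differs from every accepted input in more than a fraction $\tau$ of its positions, then every $\pi$ violates at least $c_1t$ clauses.

- *Bounded occurrence* [Papadimitriou and Yannakakis (1991)]. The occurrences of a variable can be replaced by separate copies, linked by equality clauses along a constant-degree expander. This can be done so that resetting the copies to their majority value never increases the number of violated clauses.

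**Lemma 3.** *There are absolute constants $\Delta$ and $c_0\in(0,1]$ for which the following holds. Let $G$ be an undirected graph on $\{0,1\}^j$ whose adjacency relation has a circuit of size $S\ge j$, and let $v_+$ be a vertex. Then there exist*

- *a formula on $k$ variables, $S\le k\le S^{1+o(1)}$, with each variable in at most $\Delta$ clauses;*
- *a number $\Gamma\asymp k$, with absolute implied constants;*
- *points $w_v\in\{\pm1\}^k$, computable from $v$ by a circuit of size $S^{O(1)}$.*

*Writing $V(w)$ for the number of clauses violated by $w$, these satisfy:*

*(a) $V(w_v)=0$. If $v$ and $v'$ are adjacent, then $w_v$ and $w_{v'}$ are joined by a walk along at most $2k$ edges of the cube, with $V\le\Gamma$ at each of its vertices.*

*(b) There is a map $\chi:\{V\le10\Gamma\}\to\{\pm1\}$ such that $\chi(w_v)=1$ exactly when $v$ is connected to $v_+$. Strings with opposite values of $\chi$ are at distance at least $c_0k$.*

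*Proof.* Take a code of length $l_0=O(j)$ and relative distance $4\tau$. A circuit of size $O(S)$ accepts exactly the pairs of codewords of equal or adjacent vertices. Let $\Phi_0$ be its formula for the proximity parameter $\tau/4$. By repeating clauses we may assume $t\ge\max(S,l_0)$.

Let $E(v)$ be the codeword of $v$, repeated to reach a length $l\in[t,2t]$. Introduce two strings $x,x'$ of length $l$. Add clauses equating each of their bits with the corresponding input bit of $\Phi_0$. Apply the expander replacement to all variables other than $x,x'$.

The result is a formula $\Phi(x,x',\pi)$ of bounded occurrence, with at most $C_2l$ clauses and variables. For an absolute constant $c_2>0$ it has two properties.

- If $v,v'$ are equal or adjacent, an efficiently computable $\pi$ satisfies $\Phi(E(v),E(v'),\pi)$.
- If fewer than $c_2l$ clauses are violated, then $x$ and $x'$ are within $\tau l$ of $E(v)$ and $E(v')$, for some equal or adjacent $v,v'$.

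To see the second property, pass to majority values. The inputs of $\Phi_0$ are then within $\tau l_0/2$ of an accepted pair, and at most $\tau l/2$ of the added equalities fail.

Fix an integer $r\ge\max(2,200C_2/c_2)$. Take $r$ *registers* of length $l$, and impose a copy of $\Phi$, with its own block $\pi$, on every pair of registers. The total number of variables is $k\asymp l$. Put $\Gamma=c_2l\binom r2/100$. In $w_v$, every register holds $E(v)$ and every block holds the corresponding proof.

For (a), treat the registers in turn. Change a register from $E(v)$ to $E(v')$ and update its $r-1$ blocks, one bit at a time. At any moment at most $(r-1)C_2l\le\Gamma$ clauses are violated. Each variable changes at most twice.

For (b), let $V(w)\le10\Gamma$. Then at least nine tenths of the pairs have fewer than $c_2l$ violations. Some register belongs to at least $0.9(r-1)$ such pairs. Hence more than half of the registers are within $\tau l$ of codewords from a single component of $G$. This component is unique. Set $\chi(w)=1$ if it contains $v_+$, and $\chi(w)=-1$ otherwise.

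Suppose that $w,w'$ are within $\tau l$ of each other. Their two majorities share a register. The two codewords decoded from that register are within $3\tau l$, so they coincide. Thus $\chi(w)=\chi(w')$. ∎

The next lemma selects hard inputs.

**Lemma 4.** *Let $A:\{0,1\}^s\to\{\pm1\}$. Let $y\mapsto w_y$ have a circuit of size $S_0$, and let each coordinate of a point $x_y$ be a fixed function of one bit of $w_y$. Suppose that $A$ has no circuit of size $Cs(S+S_0)$, where $C$ is a large absolute constant. Then there is a distribution $\varrho$ on $\{0,1\}^s$ such that every predictor $g$ of size $S$ satisfies*
$$\mathbb E_\varrho\big(g(x_y)-MA(y)\big)^2\ge0.8M^2.$$

*Proof.* Each function $y\mapsto\operatorname{sign}(g(x_y)-t)$ has a circuit of size $O(S+S_0)$. Suppose that for every $\varrho$ some circuit of this size has correlation above $1/10$ with $A$. By the minimax theorem, some random circuit then has correlation at least $1/10$ with $A(y)$ at every $y$. By Hoeffding's inequality, the majority of $O(s)$ suitably chosen draws computes $A$. This is a contradiction.

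So for some $\varrho$ all these correlations are at most $1/10$. Let $\bar g$ be $g$ truncated to $[-M,M]$. Averaging over $t\in[-M,M]$ gives $\mathbb E_\varrho[A(y)\bar g(x_y)]\le M/10$. Finally, $(g-MA)^2\ge M^2-2MA\bar g$. ∎

### 5.2. Kernels with a jump

**Theorem 5.1.** *Suppose that $\kappa=K(1-)>0$ and that (H1) holds. There are constants $c,C>0$ such that, for every $p$ and infinitely many $d$, there exist $\sigma$, $\beta\le C\log d$ and $P\in\mathcal P_0$ with*
$$\mathcal N(d^{-c})\le4,$$
*for which every predictor $g$ of size at most $d^p$ has $R_P(g)\ge\kappa M^2/3$.*

*Proof.* Let $A(y)=\pm1$ record membership of $y\in\{0,1\}^s$ in the language of (H1). Form a graph whose vertices are the inputs $y$, the triples $(y,e,\pi)$ with $e=\pm1$, and two terminals $v_+,v_-$. Whenever $\pi$ certifies that $A(y)=e$, join the triple to $y$ and to $v_e$. The terminals lie in different components, and $y$ is two steps from $v_{A(y)}$.

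Apply Lemma 3, so that $k=s^{O(1)}$. Throughout, $s$ is large. We regard the walks of Lemma 3(a) as polygonal curves in $[-1,1]^k$.

Fix an integer constant $\Lambda$ with $(\Lambda-\Delta)c_0k\ge40\Gamma$. List the following inequalities in $z\in\mathbb R^k$.

- For each clause with $j$ literals, the sum of its literals is at least $1-j$.
- For each $i$, take $\Lambda$ copies of each of $z_i\ge-1.1$, $\ z_i\le-0.9$, $\ z_i\ge0.9$ and $z_i\le1.1$.

Each has the form $\langle a,z\rangle\ge b$ with $\|a\|\le\sqrt3$ and $|b|\le2$. Let $B\asymp k$ be their number, and put $B_0=B-\Lambda k$. Note that $B_0\ge\Lambda k\ge10\Gamma$. Let $\mathcal Z$ be the set of $z$ that satisfy more than $B_0-10\Gamma$ of the relaxed inequalities $\langle a,z\rangle\ge b-0.1$.

*Claim 1: Every point of a walk satisfies $\langle a,z\rangle\ge b+0.1$ for at least $B_0-2\Gamma$ of the inequalities. On $\mathcal Z$ we have $V(\operatorname{sign}z)\le10\Gamma$. Points of $\mathcal Z$ with opposite values of $\chi(\operatorname{sign}z)$ are at Euclidean distance at least one.*

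*Proof:* A vertex $w$ satisfies $B_0-V(w)$ inequalities with this margin. Moving one coordinate affects $O(1)$ of them. This gives the first statement.

Call a coordinate *bad* if $|z_i|\notin[0.8,1.2]$. Of its four relaxed inequalities, a bad coordinate satisfies two, and any other coordinate satisfies three. A clause violated by $\operatorname{sign}z$ fails its relaxed inequality unless it contains a bad coordinate. So if there are $J$ bad coordinates, the number of relaxed inequalities satisfied is at most
$$B_0-V(\operatorname{sign}z)-(\Lambda-\Delta)J.$$
On $\mathcal Z$ this forces $V(\operatorname{sign}z)\le10\Gamma$ and $J\le c_0k/4$. By Lemma 3(b), two points with opposite $\chi$ have opposite signs in some coordinate that is bad for neither. This proves the claim.

We now work in $\mathbb R\times\mathbb R^k$, with points $x=(t,z)$ and bandwidth $\sigma_0=k^2$. With a half-space we associate the ball of radius $\sigma_0$ that lies inside it and touches its boundary at the point nearest the origin. Place atoms as follows, where $\upsilon=2\log k/(3\kappa\Gamma)$.

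- For each inequality, put weight $\upsilon$ at the center of the ball of $\{10t+\langle a,z\rangle\ge b\}$.
- Put weight $B\upsilon$ at the center of the ball of $\{t\le0.01\}$, which we call the *lower ball*.
- Put weight $20B\upsilon\varrho(y)$ at $x_y=(0,w_y)$. The distribution $\varrho$ will be chosen last.
- Put weight $22B\upsilon/\kappa$ at $(3\sigma_0/2,0)$.

The total weight is $\beta=O(\log k)$. The points $x_y$ carry probability at least $0.45\kappa$. Set
$$T=\upsilon\,[20B+\kappa(B+B_0-9\Gamma)].$$

*Claim 2: If $\|x\|\le k^{3/2}$ and $F_0(x)>T$, then $z\in\mathcal Z$ and $\|x\|\le2k$. On the walks, placed in $\{t=0\}$, we have $F_0\ge T+4\log k$.*

*Proof:* Let $\|x\|\le k^{3/2}$. The centers of the balls are at distance $(1+o(1))\sigma_0$ from $x$. The points $x_y$ are at distance $o(\sigma_0)$, and the last atom is out of range. Let $Q(x)$ count the closed balls containing $x$, with the lower ball counted $B$ times. Then
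$$F_0(x)/\upsilon\le20B+\kappa Q(x)+o(k).$$
The matching lower bound holds if we count open balls.

If $F_0(x)>T$, then $Q(x)>B+B_0-10\Gamma$. So $x$ lies in the lower ball and in more than $B_0-10\Gamma$ others. Since $t\le0.01$, it follows that $z\in\mathcal Z$.

Moreover $t\ge-1$. Otherwise, membership in the ball of an inequality would require $\langle a,z\rangle\ge8$. Each coordinate could then meet at most two of its four conditions, leaving a count of at most $B_0-\Lambda k\le B_0-10\Gamma$. Points of the lower ball with $t\ge-1$ have norm at most $2k$.

Finally, let $z\in[-1,1]^k$. The squared distance from $(0,z)$ to any of the points of tangency is $O(k)=o(\sigma_0)$. So $(0,z)$ is interior to the lower ball, and to every ball for which $\langle a,z\rangle\ge b+0.1$. By Claim 1, on the walks $F_0\ge T+6\kappa\Gamma\upsilon=T+4\log k$. This proves the claim.

*Completion of the proof.* Define
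$$U_\pm=\{x:\|x\|\le2k,\ z\in\mathcal Z,\ \chi(\operatorname{sign}z)=\pm1\},\qquad U_0=\{x:\|x\|>k^{3/2}\}.$$
These sets cover $\{F_0>T\}$, are at mutual distance at least one, and satisfy $x_y\in U_{A(y)}$.

Dilate the space and the bandwidth by $q=2Me^T/L=k^{O(1)}$. Put $j=\lceil3qk^2\rceil$. Replace each coordinate $u$ by $j^2$ coordinates equal to $1/2+u/j$. This isometry takes the atoms into $[0,1]^d$, where $d=(k+1)j^2=k^{O(1)}$. Lemma 2 gives $P\in\mathcal P_0$ with $f(x_y)=MA(y)$.

Divide the support into four groups: the $x_y$ with $A(y)=1$, the $x_y$ with $A(y)=-1$, the center of the lower ball, and the remaining atoms. Before dilation, two points in the first group, or two in the second, are joined by walks of total length at most $16k$. The fourth group lies in the open ball of radius $\sigma_0$ about $(3\sigma_0/2,0)$, where $F_0\ge22B\upsilon\ge T+4\log k$. Hence each group has $D$-diameter at most
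$$q\cdot2k^2\cdot e^{-T}k^{-4}=\frac{4M}{Lk^2}\le d^{-c}.$$

Neither $d$ nor the points $x_y$ depend on $\varrho$. By (H1), Lemma 4 applies with $S=d^p$ for infinitely many $s$. With the resulting $\varrho$, we get $R_P(g)\ge0.45\kappa\cdot0.8M^2\ge\kappa M^2/3$. ∎

### 5.3. General kernels

We now allow $K$ to vanish continuously. We assume only that, for some $\zeta>0$ and all small $\theta>0$,

$$K(1-\theta)\ge\exp(-\theta^{-\zeta}).\tag{6}$$

This holds for the uniform, triangular, Epanechnikov, biweight, triweight, tricube and bump kernels.

**Theorem 5.2.** *Suppose that (6) and (H2) hold, and put $c=1/(10\zeta+30)$. For every $\eta\in(0,1)$ and infinitely many $d$, there exist $\sigma$, $\beta\le\exp(d^{1-c})$ and $P\in\mathcal P_{1/\sqrt d}$ with*
$$\mathcal N(e^{-d})\le3,$$
*for which every predictor $g$ of size at most $\exp(d^{1-\eta})$ has*
$$R_P(g)\ge M^2\exp(-d^{1-c}).$$

*Proof.* Let $A(y)=\pm1$ record membership in the language given by (H2) for $\eta/2$. Take a deterministic linear-space machine for it that erases its tape before halting. It then has one accepting configuration $v_+$ and one rejecting configuration $v_-$. Join each nonhalting configuration to its successor by an undirected edge.

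Every vertex has at most one successor, so each component contains at most one halting configuration. The initial configuration on input $y$, which we identify with $y$, is connected to $v_{A(y)}$. Adjacency has a circuit of size $O(s)$. Apply Lemma 3, so that $s\le k\le s^{1+o(1)}$. Again $s$ is large.

The idea is to perturb the uniform distribution on the cube slightly, so that the logarithm of the mass of a ball reproduces $-V$. Set
$$\lambda=k^{-c},\qquad\mu=\tanh\lambda,\qquad\nu=\lambda^{10},\qquad I=\lambda\mu-\log\cosh\lambda\le\lambda^2.$$
Define three radii by $r_i^2=k(1-\mu^2+i\nu)$, $i=1,2,3$. All are at most $\sqrt k$. Take the bandwidth $\sigma_0=r_2$. Since $\nu\ge k^{-1/3}$,

$$r_1+1\le(1-\nu/4)\sigma_0,\qquad(1+k^{-1/2})\sigma_0\le r_3.\tag{7}$$

Extend $V$ to a multilinear polynomial on $\mathbb R^k$, and put $H(a)=V(a/\mu)$. On $[-1/\mu,1/\mu]^k$, each partial derivative of $V$ is at most $\Delta\mu^{-2}/2$ in absolute value. For $a\in\{\pm1\}^k$ we have $|H(a)|\le\Delta k\mu^{-3}$, and changing one coordinate of $a$ changes $H$ by at most $\Delta\mu^{-3}$.

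With $a$ uniform on $\{\pm1\}^k$, define
$$W(u,r)=\mathbb E\big[e^{-\lambda^9H(a)};\ \|a-\mu u\|\le r\big].$$
Let $\mathbb E_u$ denote expectation under the tilted law proportional to $e^{\lambda\langle a,u\rangle}$. Under this law the $a_i$ are independent with means $\tanh(\lambda u_i)$.

*Claim 1: There is $c_3>0$ such that, for all $u\in\mathbb R^k$ and $w=\operatorname{sign}u$,*
$$\log W(u,r_3)\le-Ik-\lambda^9V(w)-c_3\lambda^4\|u-w\|^2+O(\nu k).$$

*Proof:* If $\|a-\mu u\|\le r_3$, then expanding the square and using $\lambda\le2\mu$ gives
$$\lambda\langle a,u\rangle-\tfrac12\lambda\mu(\|u\|^2+k)+3\nu k\ge0.$$
Bound the indicator by the exponential of this expression. We obtain

$$\log W(u,r_3)\le3\nu k+\sum_i\psi(u_i)+\log\mathbb E_ue^{-\lambda^9H},\tag{8}$$

where $\psi(x)=\log\cosh(\lambda x)-\tfrac12\lambda\mu(x^2+1)$.

The function $\psi$ is even and $\psi(1)=-I$. With $h(x)=\tanh(x)/x$, we have $\psi'(x)=\lambda^2x[h(\lambda x)-h(\lambda)]$. The function $h$ is decreasing on $(0,\infty)$, and $h'(x)\le-c_4x$ on $(0,2]$ for some $c_4>0$. So on $[0,2]$ the derivative $\psi'(x)$ has the sign of $1-x$ and magnitude at least $c_4\lambda^4x|1-x^2|/2$. For $x\ge2$ we have $\psi'(x)\le-c_4\lambda^4x$. Integrating, for some $c_3>0$,
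$$\psi(x)\le-I-2c_3\lambda^4(|x|-1)^2.$$

By multilinearity, $\mathbb E_uH=V(\bar u)$ with $\bar u_i=\tanh(\lambda u_i)/\mu$. Also $|\bar u_i-w_i|\le2|u_i-w_i|$. The bounded differences inequality for moment generating functions [McDiarmid (1989)] now gives
$$\log\mathbb E_ue^{-\lambda^9H}\le-\lambda^9V(w)+\lambda^9\Delta\mu^{-2}\sqrt k\,\|u-w\|+\lambda^{18}\Delta^2\mu^{-6}k/8.$$
The middle term is at most $c_3\lambda^4\|u-w\|^2+O(\lambda^{10}k)$, and the last is $O(\lambda^{12}k)$. Substituting in (8) proves the claim.

*Claim 2: For all $w\in\{\pm1\}^k$, $\ \log W(w,r_1)\ge-Ik-\lambda^9V(w)-O(\nu k)$.*

*Proof:* We have $\mathbb E_w\langle a,w\rangle=\mu k$ and $\mathbb E_wH=V(w)$. By bounded differences, the event
$$|\langle a,w\rangle-\mu k|\le\nu k/2,\qquad H(a)\le V(w)+\lambda k$$
has tilted probability at least $1/2$. On this event $\|a-\mu w\|\le r_1$. The density of the uniform law with respect to the tilted law is $\exp(k\log\cosh\lambda-\lambda\langle a,w\rangle)$, which is at least $e^{-Ik-\nu k}$ on the event. This proves the claim.

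Let $Q$ be the distribution on the cube proportional to $e^{-\lambda^9H}$. Its normalizer $\Xi=\mathbb Ee^{-\lambda^9H}$ satisfies $|\log\Xi|=O(\lambda^6k)$. Put
$$q_0=\Xi^{-1}\exp(-Ik-9\lambda^9\Gamma)\ge e^{-3\lambda^2k/2},\qquad\ell=\lceil e^{5\lambda^2k}\rceil.$$
By (4), there are points $a_1,\ldots,a_\ell$ of the cube whose empirical distribution is within $e^{-2\lambda^2k}=o(q_0)$ of $Q$ on every ball. Place atoms as follows.

- Put a *light* atom of weight $1/(\ell q_0)$ at each $a_i$.
- Put weight $\varrho(y)$ at $x_y=\mu w_y$.
- For each $i$, join $a_i$ to $(1,\ldots,1)$ by a chain of at most 41 cube vertices, with consecutive vertices differing in at most $\lceil k/40\rceil$ coordinates. For each vertex $a$ of the chain, put a *heavy* atom of weight $k^2/K(2/3)$ at $3a/2$.

The total weight satisfies $\beta\le e^{6\lambda^2k}\le\frac12\exp(k^{1-c})$.

Let $U_0=\{x:\|x\|\ge\sqrt k/2\}$. Let $U_\pm$ consist of the points $\mu u$ for which $w=\operatorname{sign}u$ satisfies
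$$V(w)\le10\Gamma,\qquad\chi(w)=\pm1,\qquad\|u-w\|\le\lambda\sqrt k.$$
By Lemma 3(b), these three sets are at mutual distance at least $\mu\sqrt{c_0k}$, which tends to infinity. Also $x_y\in U_{A(y)}$.

*Claim 3: With $\delta=k^{-1/2}$, we have $\{F_\delta>2\}\subset U_+\cup U_-\cup U_0$.*

*Proof:* Let $x=\mu u\notin U_0$ and $F_\delta(x)>2$. By (7), only atoms within $r_3\le\sqrt k$ of $x$ contribute. This excludes the heavy atoms. The points $x_y$ contribute at most one. So more than a fraction $q_0$ of the light atoms lie within $r_3$ of $x$, and hence $W(u,r_3)\ge\Xi q_0/2$. Claim 1 gives
$$\lambda^9V(w)+c_3\lambda^4\|u-w\|^2\le9\lambda^9\Gamma+O(\nu k)\le10\lambda^9\Gamma.$$
Thus $V(w)\le10\Gamma$ and $\|u-w\|^2=O(\lambda^5k)\le\lambda^2k$. This proves the claim.

*Claim 4: The support is the union of three sets of $D$-diameter at most $e^{-k}$.*

*Proof:* Scale the walks of Lemma 3(a) by $\mu$. Each point of a scaled walk is within distance one of some $\mu w$ with $V(w)\le\Gamma$. By Claim 2, the light atoms within $r_1$ of $\mu w$ have total weight at least $e^{7\lambda^9\Gamma}$. By (6) and (7), along the scaled walks
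$$F_0\ge\exp\big[7\lambda^9\Gamma-(4/\nu)^\zeta\big]\ge k^2,$$
because $1-9c>10c\zeta$. Each $x_y$ is joined to $\mu w_{v_{A(y)}}$ by $2^{O(s)}$ such walks. Their total cost is at most $2^{O(k)}e^{-k^2}$. This accounts for two of the sets.

We also have $F_0\ge k^2$ within distance $\sqrt k/2$ of each heavy atom. Consecutive heavy atoms in a chain are within this distance of each other, and so are $a_i$ and $3a_i/2$. So all light and heavy atoms are joined to one another at cost $O(\sqrt k\,e^{-k^2})$. This proves the claim.

*Completion of the proof.* Shrink the space and the bandwidth by a factor of three, and translate the atoms into $[0,1]^d$ with $d=k$. Claim 3 and Lemma 2 give $P\in\mathcal P_{1/\sqrt d}$ with $f(x_y)=MA(y)$. Claim 4 gives $\mathcal N(e^{-d})\le3$.

Since $k\le s^{1+o(1)}$, we have $s^{O(1)}\exp(k^{1-\eta})\le2^{s^{1-\eta/2}}$ for large $s$. So Lemma 4 applies with $S=\exp(d^{1-\eta})$ for infinitely many $s$. The points $x_y$ carry probability $1/\beta$. Therefore $R_P(g)\ge0.8M^2/\beta\ge M^2\exp(-d^{1-c})$. ∎

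### 5.4. Comparison of the bounds

Take $m=n$. Let $\mathcal Q_{n,d}$ be the collection of problems $(\beta,\sigma,P)$ in dimension $d$ such that (3) holds, $P\in\mathcal P_{1/\log n}$ and $\mathcal N(1/n)\le3$. The parameters $\beta$ and $\sigma$ are known to the estimator. By (1), the estimator of ASW has risk $O(1/n)$ on $\mathcal Q_{n,d}$, uniformly in $d$.

**Corollary 5.3.** *Let $K$ satisfy (6).*

*(1) If $d=O(\log n/\log\log n)$, then risk $O(1/n)$ is attained on $\mathcal Q_{n,d}$ with $n^{O(1)}$ operations.*

*(2) Assume (H2), and let $\gamma,p>0$. For infinitely many $n$ there is a problem in $\mathcal Q_{n,d}$, with $d\le(\log n)^{1+\gamma}$, on which every predictor of size $n^p$ has risk at least $n^{-o(1)}$.*

*For the bump kernel, both statements also hold with $\mathcal P_0$ in place of $\mathcal P_{1/\log n}$.*

*Proof.* Part (1) follows from Theorem 4.1 and Corollary 4.2.

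For part (2), choose $\eta<c/2$ with $(1-2\eta)^{-1}\le1+\gamma$. Apply Theorem 5.2, and let $n=\lceil\exp(d^{1-2\eta})\rceil$. For large $d$ we have
$$n^p\le\exp(d^{1-\eta}),\qquad e^{-d}\le1/n,\qquad 1/\log n\le d^{-1/2}.$$
Moreover $\exp(d^{1-c})=n^{o(1)}$, which gives both (3) and the risk bound. ∎

## 6. Discussion

A density-sensitive assumption can remove the dimension from the number of labels while leaving it in the cost of prediction. On the class $\mathcal P_{1/\sqrt d}$, the bound of ASW is attained with $N^2\exp(O(d\log d))$ operations. Under (H2), for kernels satisfying (6), no $\eta>0$ allows it to be attained by predictors of size $N^{O(1)}\exp(d^{1-\eta})$. Choosing $\alpha$ by cross-validation or collecting more labels does not help, since the lower bound applies to every small predictor.

Some complexity assumption is unavoidable in Theorem 5.2. The rounded estimator of Section 4 solves a shortest-path problem in an implicitly given graph, which takes polynomial space. If $\mathsf{PSPACE}$ had polynomial-size circuits, the conclusion of the theorem would therefore be false.

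Three questions remain. First, for kernels that vanish continuously we prove a risk of $n^{-o(1)}$, and we do not know whether this can be raised to a constant. Second, it would be useful to remove the slack $\delta$ from Theorem 4.1 for every kernel. Third, the corridors in our examples run far from the data. This suggests looking for a natural condition that keeps geodesics near the support and permits fast methods in high dimensions.
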